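# A MINIMAX PROPERTY AND A BIVARIATE CHARACTERIZATION OF TUKEY'S MEDIAN

Claude

*Autonomous unpublished manuscript*

Call a location functional *neutral* if its value does not change when the distribution is mixed with one that is symmetric about that value. We study such functionals on distributions having continuous, positive, polynomially decaying densities. In every dimension $d\ge2$, at every unimodal elliptical distribution in this class and for every amount of contamination, Tukey's median has the smallest maximum bias among all affine equivariant neutral functionals. In particular, none of them has breakdown point above $\frac13$ at these models. In the plane, if neutrality is also required under halfspace symmetric mixing, then Tukey's median is the only affine equivariant functional that remains.

## 1. Introduction and summary

Huber (1964) showed that the univariate median minimizes the maximum contamination bias among translation equivariant functionals at symmetric unimodal distributions. Chen and Tyler (2002) computed the maximum bias of the multivariate median based on the depth of Tukey (1975). At a spherical distribution with marginal distribution function $F_o$, the two biases are, respectively,

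$$F_o^{-1}\left\{\frac{1}{2(1-\varepsilon)}\right\}\qquad\text{and}\qquad F_o^{-1}\left\{\frac{1+\varepsilon}{2(1-\varepsilon)}\right\}. \tag{1}$$

The second curve has twice the slope of the first at zero, and it becomes infinite at $\frac13$ rather than $\frac12$. Under unimodality, the first curve is also a lower bound for affine equivariant multivariate functionals; see He and Simpson (1993) and Adrover and Yohai (2002). This leaves the question of whether the gap in (1) is a defect of Tukey's construction or the price of some property it has.

Later work gives optimality up to constants. Chen, Gao and Ren (2018) show that Tukey's median attains the minimax rate under contamination of the normal model. Zhu, Jiao and Steinhardt (2020) study it under total variation neighborhoods. Chen and Cherapanamjeri (2023) give lower bounds for affine equivariant estimation of a mean when only second moments are assumed. Exact optimality among all affine equivariant functionals is impossible, since projection medians have breakdown point $\frac12$; see Zuo (2003).

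We show that one further property of the univariate median accounts for the whole gap: adding data placed symmetrically about the median does not move it. We call this property neutrality. It is shared by the mean, the coordinatewise and spatial medians, and Tukey's median. For functionals on distributions with continuous, positive, polynomially decaying densities, and for $d\ge2$, we prove the following.

1. At a unimodal spherical distribution, the second curve in (1) is the exact minimax bias over all affine equivariant neutral functionals. The same holds, after scaling, at unimodal elliptical distributions.
2. At any distribution whose density is even in each coordinate, every such functional has breakdown point at most $\frac13$.
3. For $d=2$, Tukey's median is the only affine equivariant functional which is neutral with respect to all halfspace symmetric distributions.

No continuity or differentiability of the functional is assumed.

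Group invariance is a familiar source of bounds on breakdown points; see Davies and Gather (2005). Huber's bound can be obtained by making the contaminated distribution symmetric about a wrong point. Our argument instead uses a linear map of order three, and makes only the odd part of a distribution invariant. Neutrality is analogous to the cancellation axiom of Young (1974) in voting theory. The closest characterization known to us is that of Brady and Chambers (2016), who characterize the spatial median of three points using Euclidean equivariance and a monotonicity axiom.

Section 2 contains the definitions, and Sections 3 and 4 the main results. Section 5 discusses the hypotheses. All proofs are in the Appendix.

## 2. Neutral functionals

Let $d\ge2$, write $\langle x\rangle=1+|x|$, and fix $\kappa\ge0$. Let $\mathcal V$ be the space of continuous functions $f$ on $\Re^d$ such that $\langle x\rangle^pf(x)$ is bounded for some $p>d+\kappa$. Let $\mathcal P$ be the class of distributions with a strictly positive density in $\mathcal V$. It is closed under mixing and under nonsingular affine maps. For $\kappa=0$ it contains the nonsingular normal and multivariate $t$ distributions. The choice $\kappa=1$ admits the mean as a functional. The results hold for every $\kappa$.

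A functional $T:\mathcal P\to\Re^d$ is affine equivariant if its value at the law of $AX+b$ is $AT(P)+b$ whenever $X\sim P$ and $A$ is nonsingular. Let $H(u,x)=\{y:u'y\le u'x\}$. A distribution $S\in\mathcal P$ is *symmetric* about $\mu$ if it is invariant under $x\mapsto2\mu-x$. It is *halfspace symmetric* about $\mu$ if $S\{H(u,\mu)\}=\frac12$ for all $u\ne0$. The latter notion, due to Zuo and Serfling (2000), is the weaker one.

**DEFINITION 2.1.** The functional $T$ is *neutral* if

$$T\{(1-\lambda)P+\lambda S\}=T(P) \tag{2}$$

whenever $P,S\in\mathcal P$, $0<\lambda<1$ and $S$ is symmetric about $T(P)$. It is *halfspace neutral* if (2) also holds whenever $S$ is halfspace symmetric about $T(P)$.

When $P$ and $S$ are symmetric about the same point, (2) follows from affine equivariance. Neutrality asks that it persist when $P$ is skewed or already contaminated.

Let $P(\varepsilon,Q)=(1-\varepsilon)P+\varepsilon Q$, and define the maximum bias by

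$$B(\varepsilon;T,P)=\sup_{Q\in\mathcal P}|T(P(\varepsilon,Q))-T(P)|.$$

The breakdown point and the contamination sensitivity are

$$\varepsilon^*(T;P)=\inf\{\varepsilon:B(\varepsilon;T,P)=\infty\},\qquad \gamma^*(T;P)=\limsup_{\varepsilon\to0}B(\varepsilon;T,P)/\varepsilon .$$

Allowing arbitrary $Q$ can only increase $B$. Our lower bounds therefore also apply, with the usual definitions, to functionals on larger domains.

Tukey's depth is $\pi(x;P)=\inf_{|u|=1}F_u(u'x)$, where $F_u$ is the distribution function of $u'X$. It is convenient to embed it in a family. Let $V$ be a real random variable, symmetric about zero and independent of $X$, such that either $V=0$ or $V\neq0$ almost surely. Put

$$\pi_V(x;P)=\inf_{|u|=1,\ \sigma\ge0}\Pr\{u'(X-x)\le\sigma V\}. \tag{3}$$

The case $V=0$ is Tukey's depth. In one dimension, with $V=\pm1$, maximizing (3) gives the center of symmetry estimate of Schuster and Narvarte (1973). Related smoothed depths appear in Zhang (2002).

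**PROPOSITION 2.1.** *For each $P\in\mathcal P$, the function $\pi_V(\cdot\,;P)$ has a unique maximizer $T_V(P)$. The functional $T_V$ is affine equivariant and neutral. Tukey's median $T_0$ is halfspace neutral.*

## 3. Symmetric distributions

### 3.1. A lower bound

Write $x=(w,t)$ with $w\in\Re^{d-1}$ and $t\in\Re$, and let $e$ be the last coordinate vector. For a density $f$ and $r>0$, define

$$W(r)=\int_{\Re^{d-1}}\ \sup_{t\in\Re}\int_{t-r}^{t+r}f(w,v)\,dv\ dw .$$

This is the largest probability that can be collected using one interval of length $2r$ on each line parallel to $e$.

**THEOREM 3.1.** *Let $d\ge2$, and suppose the density of $P\in\mathcal P$ is even in each coordinate. Let $0<\varepsilon<1$ and $r>0$ satisfy*

$$W(r)<\frac{2\varepsilon}{1-\varepsilon}. \tag{4}$$

*Then there is a $Q\in\mathcal P$ such that, for every affine equivariant neutral functional $T$,*

$$T(P(\varepsilon,Q))=ae\quad\text{for some } a\ge r.$$

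The same $Q$ serves for all $T$. The essential feature of (4) is the factor 2, which can be explained informally as follows.

Seen from $re$, the distribution $P$ has an imbalance of total size $W(r)$, located in a slab about $t=0$. Cancelling it outright would require $\varepsilon/(1-\varepsilon)\geq W(r)$. A neutral affine equivariant functional, however, also regards three slabs as balanced if a linear map of order three permutes them. Along $e$, two of these slabs can be given a positive sign and one a negative sign. We cancel half of the original imbalance and let the other half be one of the positive slabs. The negative slab must then be paid for too. A distant contaminating mass acts along the entire line leading to it, so the same mass covers both costs.

Since $f>0$, we have $W(r)<1$ for all $r$. This gives the first part of the next result.

**COROLLARY 3.1.** *Let $P$ be as in Theorem 3.1, and let $T$ be affine equivariant and neutral.*

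(a) *$B(\varepsilon;T,P)=\infty$ for $\frac13\le\varepsilon<1$, and so $\varepsilon^*(T;P)\le\frac13$.*

(b) *If $f(w,t)$ is also nonincreasing in $|t|$, then for $0<\varepsilon<\frac13$,*

$$\sup_{Q\in\mathcal P}|e'T(P(\varepsilon,Q))|\ \ge\ F_e^{-1}\left\{\frac{1+\varepsilon}{2(1-\varepsilon)}\right\},$$

*with equality for every $T_V$.*

For example, if $P\in\mathcal P$ has independent symmetric unimodal marginals, then Tukey's median is minimax in each coordinate among affine equivariant neutral functionals.

### 3.2. Elliptical distributions

Suppose $P$ has density

$$|\Sigma|^{-1/2}g(x'\Sigma^{-1}x),\qquad g\ \text{nonincreasing}. \tag{5}$$

Let $F_o$ and $f_o$ be the marginal distribution function and density when $\Sigma=I_d$, and let $\lambda_1(\Sigma)$ be the largest eigenvalue of $\Sigma$.

**THEOREM 3.2.** *Let $d\ge2$, and let $P\in\mathcal P$ have density* (5). *For $0<\varepsilon<\frac13$,*

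$$\min_T B(\varepsilon;T,P)=\sqrt{\lambda_1(\Sigma)}\ F_o^{-1}\left\{\frac{1+\varepsilon}{2(1-\varepsilon)}\right\}, \tag{6}$$

*where $T$ ranges over all affine equivariant neutral functionals. Over the same class,*

$$\min_T\gamma^*(T;P)=\frac{\sqrt{\lambda_1(\Sigma)}}{f_o(0)}\qquad\text{and}\qquad\max_T\varepsilon^*(T;P)=\frac13 .$$

*All three extrema are attained by Tukey's median, and by every $T_V$.*

The first two values are those found for Tukey's median in equation (28) of Chen and Tyler (2002). The new content is that no member of the class improves on them, even at a single model and a single value of $\varepsilon$.

## 4. General distributions in the plane

Neutrality alone does not single out Tukey's median, as Section 5.1 shows. In two dimensions, halfspace neutrality does.

**THEOREM 4.1.** *Let $d=2$. A functional $T:\mathcal P\to\Re^2$ is affine equivariant and halfspace neutral if and only if it is Tukey's median.*

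Thus these two properties determine the functional at every $P\in\mathcal P$, symmetric or not. Neither property refers to maximizing a depth or to bounding a bias.

## 5. Some examples with discussion

### 5.1. A second minimax functional

Let $Z\sim\mathrm{Normal}_d(-e,\eta^2I_d)$, and let $P$ be the equal mixture of the laws of $Z$ and $-3Z$. Then $P$ is halfspace symmetric about the origin, so $T_0(P)=0$. Take $V=\pm1$. The choice $u=e$, $\sigma=2$ in (3) gives $\pi_V(0;P)\le\frac14+o(1)$ as $\eta\to0$.

Replacing the covariance matrix $9\eta^2I_d$ of the second component by $\eta^2I_d$ makes the mixture symmetric about $e$. This changes the probability of any halfspace by at most $\Delta/2$, where $\Delta=\sup_t|\Phi(t)-\Phi(t/3)|<\frac12$ and $\Phi$ is the standard normal distribution function. Hence $\pi_V(e;P)\ge(1-\Delta)/2>\frac14$, and $T_V(P)\ne T_0(P)$ for small $\eta$.

So the minimizer in (6) is not unique, and halfspace neutrality cannot be replaced by neutrality in Theorem 4.1.

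### 5.2. The role of the hypotheses

The bound $\frac13$ fails if any one of the conditions $d\ge2$, affine equivariance and neutrality is removed. The univariate median is affine equivariant and halfspace neutral. The spatial median is halfspace neutral and is equivariant under translations and orthogonal maps. Projection medians are affine equivariant. All have breakdown point $\frac12$ at the normal model; see Lopuhaä and Rousseeuw (1991) and Zuo (2003).

It is enough to assume (2) for $\lambda\le\lambda_0$, where $\lambda_0>0$ is fixed, since repeated mixing with $S$ then gives every $\lambda<1$. Consequently, an affine equivariant functional with breakdown point above $\frac13$ at the normal model can be moved, at suitable $P\in\mathcal P$, by arbitrarily small proportions of contamination symmetric about its own value. The proof does not give a lower bound on the size of this movement.

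We do not know whether Theorem 4.1 holds for $d\ge3$, or whether Corollary 3.1(a) holds at every symmetric $P\in\mathcal P$.

## APPENDIX: PROOFS AND TECHNICAL RESULTS

For positive $f\in\mathcal V$, we write $T(f)$ for the value of $T$ at the distribution with density proportional to $f$. "Positive" always means strictly positive.

**LEMMA A.1.** *For $f\in\mathcal V$, the function $\Gamma(u,c)=\int_{u'x\le c}f(x)\,dx$ is continuously differentiable on $\{u\ne0\}\times\Re$. Its gradient is bounded when $u$ ranges over a compact subset of $\{u\neq0\}$. If $f>0$, then $\partial_c\Gamma>0$.*

**PROOF.** After permuting and reflecting coordinates, we may work where $u=(\tilde u,u_d)$ with $u_d>0$. Integrate first over $t\le(c-\tilde u'w)/u_d$. Differentiation then gives

$$\partial_c\Gamma=u_d^{-1}\int f(x)\,dw,\qquad\nabla_u\Gamma=-u_d^{-1}\int xf(x)\,dw,$$

where $x=(w,(c-\tilde u'w)/u_d)$. Both integrands are bounded by $C\langle w\rangle^{1-p}$ with $p>d$, which is integrable on $\Re^{d-1}$. Dominated convergence justifies the differentiation and gives the assertions. □

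**LEMMA A.2.** *Let $G$ be a finite group of linear maps with no common nonzero fixed vector. Let $f_1\in\mathcal V$ be nonnegative and $G$-invariant, and let $f_2\in\mathcal V$ be positive and even. If $T$ is affine equivariant and neutral, then $T(f_1+f_2)=0$. If $T$ is halfspace neutral, then $f_2$ need only be halfspace symmetric about the origin, rather than even.*

**PROOF.** The function

$$f_3(x)=\tfrac12\min_{A\in G}\min\{f_2(Ax),f_2(-Ax)\}$$

belongs to $\mathcal V$ and is positive, even and $G$-invariant. By equivariance $T(f_1+f_3)$ is fixed by $G$, and so it is zero. Now add the positive function $f_2-f_3$ and use (2). □

**PROOF OF PROPOSITION 2.1.** Let $\Gamma_\sigma(u,c)=E\,\Gamma(u,c+\sigma V)$, which inherits the properties in Lemma A.1. Then $\pi_V(x;P)=\inf\Gamma_\sigma(u,u'x)$, where $u$ may range over all nonzero vectors. So $\pi_V$ is affine invariant, upper semicontinuous and quasiconcave. Also $\pi_V\le\pi\le\frac12$.

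If $V\ne0$, then $\Gamma_\sigma(u,u'x)\to\frac12$ as $\sigma\to\infty$, uniformly in $|u|=1$. It follows that the infimum in (3) is always attained, and hence is positive. Since $\pi(x;P)\to0$ as $|x|\to\infty$, the function $\pi_V$ has a maximum, say $\Pi$.

Suppose $\mu+v$ and $\mu-v$ are maximizers. Then so is $\mu$. Choose $(u,\sigma)$ with $\Gamma_\sigma(u,u'\mu)=\Pi$. Since $\Gamma_\sigma(u,u'\mu\pm u'v)\ge\Pi$, we have $u'v=0$. Thus $u$ minimizes both functions $\tilde u\mapsto\Gamma_\sigma(\tilde u,\tilde u'(\mu\pm v))$, and so

$$\nabla_u\Gamma_\sigma+(\mu\pm v)\,\partial_c\Gamma_\sigma=0\quad\text{at }(u,u'\mu).$$

Hence $v=0$. This proves uniqueness, and equivariance follows.

Let $S$ be symmetric about $\mu=T_V(P)$. At $x=\mu$, every probability in (3) computed under $S$ equals $\frac12$. Under the mixture in (2), $\mu$ therefore has depth $(1-\lambda)\Pi+\lambda/2$. If $x\ne\mu$, there is a pair $(u,\sigma)$ with

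$$\Gamma_\sigma(u,u'x)<\Pi\le\Gamma_\sigma(u,u'\mu).$$

Then $u'x<u'\mu$, so the corresponding probability under $S$ is at most $\frac12$. Hence $x$ is less deep than $\mu$ under the mixture. When $V=0$, this argument uses only the halfspace symmetry of $S$. □

**PROOF OF THEOREM 3.1.** Put $\beta=\varepsilon/(1-\varepsilon)$. Choose $p>d+\kappa$ such that $\langle x\rangle^pf(x)\to0$ as $|x|\to\infty$, and let $\|\phi\|_*=\sup_x\langle x\rangle^p|\phi(x)|$. Since $\langle x+v\rangle\le\langle x\rangle\langle v\rangle$, translation by $v$ increases this norm by at most the factor $\langle v\rangle^p$. By the choice of $p$, the map $v\mapsto f(\cdot+v)$ is continuous in this norm. Write

$$I_b\phi(x)=\int_{-b}^b\phi(x+ve)\,dv,$$

an oriented integral if $b<0$. Set $A=I_rf$ and $m(w)=\sup_tA(w,t)$. The function $m$ is continuous, even in each coordinate and $O(\langle w\rangle^{-p})$. By (4), $\int m<2\beta$.

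*Step 1: the shape of the contamination.* Write $w=(y,z)$ with $y\in\Re$; the variable $z$ is absent if $d=2$. Let $k\ge0$ be a smooth compactly supported function of $w$ which is even in each coordinate and vanishes near $\{y=0\}$. For $\theta>0$, put

$$k_\theta(y,z)=\frac1{1+\theta}\,k\Big(\frac y{1+\theta},z\Big),\qquad c=\max(m-k,\ k_\theta).$$

Taking $k$ close to $m/2$ in $L^1$, and then $\theta$ small, makes $c$ close to $m/2$ in $L^1$. Fix $k$ and $\theta$ so that $\int c<\beta$.

Let $\varphi$ be an even Schwartz probability density on $\Re$ whose Fourier transform has compact support. One may take the normalized square of the Fourier transform of an even smooth bump. Put

$$\omega(x)=\int\langle x-ve\rangle^{-p}\varphi(v)\,dv,\qquad q(x)=c(w)\varphi(t)+\delta\,\omega(x), \tag{7}$$

with $\delta>0$ chosen so that $\int q=\beta$. Both $\omega$ and $q$ are continuous, even in each coordinate, and bounded above and below by positive multiples of $\langle x\rangle^{-p}$. Let $\bar\omega(w)=\int\omega(w,t)\,dt$, which is continuous and positive. Since $\langle x\rangle^pA(x)\to0$, there is an $R>0$ with

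$$A(x)\le\tfrac12\delta\, I_1\omega(x)\qquad\text{for }|x|\ge R. \tag{8}$$

*Step 2: three slabs.* For $N\ge1$ consider the linear forms

$$l_0=t,\qquad l_1=Ny+\theta t,\qquad l_2=-Ny-(1+\theta)t,$$

with indices taken modulo 3. They sum to zero. Hence there is a linear map $\rho$, acting on $(y,t)$ and fixing $z$, with $l_i\circ\rho=l_{i+1}$. Let $G$ be the group generated by $\rho$ and $z\mapsto-z$. It is finite and has no common nonzero fixed vector. The vectors $v_j=\rho^je$ have zero $z$-component, and

$$l_i(v_j)=\alpha_{i+j},\qquad(\alpha_0,\alpha_1,\alpha_2)=(1,\theta,-1-\theta).$$

Let $\chi$ be even, smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Let $\xi$ be an even function whose second derivative is $\chi$. Define

$$U=\frac1{\alpha_0\alpha_1\alpha_2}\sum_{i=0}^2\xi(l_i)\,\chi(l_i/N)\,k(l_{i+1}/N,z),\qquad h=\partial_{v_1}\partial_{v_2}U .$$

The function $U$ is smooth, even and $G$-invariant. On its support all three forms are $O(N)$ and $z=O(1)$. So it is supported in

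$$K=\{|w|\le C_0,\ |t|\le C_0N\}$$

for some $C_0\ge R$. Here and throughout this step, constants do not depend on $N$.

On $K$ we have $\xi(l_i)=O(N)$, and the first derivative of $\xi$ is bounded. Each derivative $\partial_{v_j}$ falling on one of the other two factors in $U$ contributes $O(1/N)$. Therefore, uniformly in $x$ as $N\to\infty$,

$$h=\sum_{i=0}^2\alpha_i^{-1}\chi(l_i)\,k(l_{i+1}/N,z)+O(1/N).$$

The term $i=1$ is nonnegative. In the other two terms, use

$$l_1/N=y+\theta l_0/N,\qquad l_0/N=-(y+l_2/N)/(1+\theta),$$

and the fact that $k$ is Lipschitz and even in $y$. This gives

$$h(x)\ge\chi(t)k(w)-\chi(l_2)k_\theta(w)-C/N .$$

If $|t|\le R$ and $\chi(l_2)\ne0$, then $y=O(1/N)$, so that $k_\theta(w)=0$ for large $N$. Together with (8), this yields

$$A-h\le\begin{cases}m-k+C/N,&|t|\le R,\\[2pt] \frac12\delta\bar\omega+k_\theta+C/N,&|t|>R.\end{cases}$$

Fix $N$ so large that this holds and $C/N<\frac12\delta\min_{|w|\le C_0}\bar\omega(w)$. Then $A-h<c+\delta\bar\omega$ on $K$.

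As $b\to\infty$, the continuous functions $I_bq$ increase to $c+\delta\bar\omega$. By compactness there is an $L_0\ge1$ with $A-h<I_{L_0}q$ on $K$. Outside $K$ we have $h=0$, and $A\le\frac12I_{L_0}q$ by (8). Hence, for some $\eta>0$,

$$I_{L_0}q+h-A\ \ge\ \eta\langle x\rangle^{-p}\qquad\text{on }\Re^d. \tag{9}$$

Put $L=L_0+r$, and let $Q$ have density $q(x-Le)/\beta$. The construction so far does not involve $T$.

*Step 3: a contradiction.* The density of $P(\varepsilon,Q)$ is proportional to $\tilde f=f+q(\cdot-Le)$. It is invariant under $w\mapsto-w$, so $T(\tilde f)=ae$ for some real $a$. Suppose $a<r$.

Let $s\downarrow0$ along a sequence for which $a/s$ is an integer, and write $b=a+s=ns$. Define

$$D_v\phi(x)=\frac{\phi(x+sv)-\phi(x-sv)}{2s}.$$

We construct three even functions. The first is

$$A_s(x)=2s\,\mathrm{sign}(n)\sum_{j=1}^{|n|}f\big(x+(2j-1-|n|)se\big).$$

This is a Riemann sum for $I_bf$, so $\|A_s-I_af\|_*\to0$. By telescoping,

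$$D_eA_s(x)=f(x+be)-f(x-be). \tag{10}$$

For the second, define $\varphi_s$ through its Fourier transform, $\hat\varphi_s(\zeta)=\hat\varphi(\zeta)\,s\zeta/\sin(s\zeta)$. Because $\hat\varphi$ has compact support, $\varphi_s$ is a real even Schwartz function for small $s$, and $\varphi_s\to\varphi$ in the Schwartz topology. Its average over $[t-s,t+s]$ is $\varphi(t)$. Let $q_s$ be given by (7), with $\varphi_s$ replacing $\varphi$ in both places and the same $\delta$. Then $\|q_s-q\|_*\to0$ and $I_sq_s=2sq$. So $J_s=I_{L-b}q_s$ satisfies $\|J_s-I_{L-a}q\|_*\to0$ and

$$D_eJ_s(x)=q\big(x+(L-b)e\big)-q\big(x-(L-b)e\big). \tag{11}$$

The third is $h_s=D_{v_1}D_{v_2}U$. Since $U$ is smooth and compactly supported, $\|h_s-h\|_*\to0$.

The even function $S_s=J_s+h_s-A_s\in\mathcal V$ thus converges in $\|\cdot\|_*$ to $I_{L-a}q+h-I_af$. Since $a<r$, this limit is at least the left side of (9). Fix $s$ so small that $S_s>0$, and put

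$$g=\tilde f+\frac1{2s}S_s(\cdot-ae).$$

Neutrality gives $T(g)=ae$. On the other hand, (10), (11) and the evenness of $f$, $q$ and $S_s$ give

$$\tau(x):=g(be+x)-g(be-x)=D_e(A_s-J_s+S_s)(x)=D_{v_0}D_{v_1}D_{v_2}U(x).$$

The group $G$ permutes $v_0,v_1,v_2$ and preserves $U$, so $\tau$ is $G$-invariant. Moreover,

$$g(be+x)=\max\{\tau(x),0\}+\min\{g(be+x),\,g(be-x)\}.$$

Lemma A.2 and translation equivariance now give $T(g)=be$. This is a contradiction, because $b\neq a$. □

**PROOF OF COROLLARY 3.1 AND THEOREM 3.2.** Equivariance gives $T(P)=0$. If $\varepsilon\ge\frac13$, then (4) holds for every $r$, which proves part (a).

If $f(w,t)$ is nonincreasing in $|t|$, the supremum in $W(r)$ is attained at $t=0$. Then $W(r)=2F_e(r)-1$, and (4) reads $r<F_e^{-1}(\frac12+\beta)$, where $\frac12+\beta=(1+\varepsilon)/\{2(1-\varepsilon)\}$. This gives the lower bound in part (b). For the density (5), rotate so that $\Sigma$ is diagonal with its largest entry last. Part (b) then gives the lower bound in (6).

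The upper bounds follow from the argument of Chen and Tyler (2002, Theorem 3.4). For every $Q$ and $x$,

$$\pi_V(0;P(\varepsilon,Q))\ge\frac{1-\varepsilon}2,\qquad\pi_V(x;P(\varepsilon,Q))\le(1-\varepsilon)\pi(x;P)+\varepsilon .$$

So $x=T_V(P(\varepsilon,Q))$ satisfies $\pi(x;P)\ge\frac12-\beta$. Hence $|u'x|\le F_u^{-1}(\frac12+\beta)$ for every unit vector $u$, and under (5) we have $F_u^{-1}=\sqrt{u'\Sigma u}\,F_o^{-1}$. This proves the equalities. The statements on $\gamma^*$ and $\varepsilon^*$ follow from (6) and part (a). □

For the rest of the Appendix, $d=2$. We identify a function on the unit circle with its extension to $u\ne0$ that is constant on rays. We also regard it as a function of the angle $\vartheta$, where $u(\vartheta)=(\cos\vartheta,\sin\vartheta)'$. "Odd" and "even" refer to $u\mapsto-u$, and a dot denotes $d/d\vartheta$. For $\phi\in\mathcal V$ define

$$\mathcal H_\nu\phi(u)=\int_{H(u,\nu)}\phi-\frac12\int\phi .$$

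This is odd in $u$, and it is $C^1$ in $(u,\nu)$ by Lemma A.1. Halfspace symmetry about $\nu$ means $\mathcal H_\nu\phi=0$. Note that a linear map of the plane of order three has determinant one and no real eigenvector.

**LEMMA A.3.** *Let $g$ be an odd $C^1$ function on the circle whose maximizers all lie in an open half circle. Then there exist a linear map $\rho$ of order three, a smooth odd function $g^*$ with $g^*\circ\rho'=g^*$, a unit vector $e$, and a continuous, even, positive function $w$ such that*

$$g^*(u)-g(u)=(u'e)\,w(u),\qquad|u|=1.$$

**PROOF.** We may take the half circle to be $0<\vartheta<\pi$. Then $M=\max g>0$, and $g$ has no minimizer in $[0,\pi]$. Choose $0<M_1<M$ with $g>-M_1$ on $[0,\pi]$. By oddness, $|g(0)|<M_1$. Choose $0<\vartheta_1<\vartheta_2<\pi$ with $g>M_1$ on $[\vartheta_1,\vartheta_2]$.

Let $l_0,l_1,l_2$ be nonzero linear forms in $u$ vanishing at the angles $0,\vartheta_1,\vartheta_2$, scaled to sum to zero. Define $\rho$ by $l_i\circ\rho'=l_{i+1}$, and put

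$$\Theta=\frac{l_0l_1l_2}{(l_0^2+l_1^2+l_2^2)^{3/2}},\qquad g^*=M_1\tanh(\Lambda\Theta).$$

Then $g^*$ is smooth, odd and invariant. The zeros of $\Theta$ are simple. After changing the signs of all three forms if necessary, $\Theta$ is positive on $(\vartheta_1,\vartheta_2)$ and negative on $(0,\vartheta_1)\cup(\vartheta_2,\pi)$.

Take $\eta>0$ so small that $|g|\le M_2<M_1$ and $\dot\Theta\le-c<0$ on $[-\eta,\eta]$, for some constants $M_2$ and $c$. For large $\Lambda$ we have $g^*<g$ on $[\eta,\pi-\eta]$. This is clear where $g>M_1$. On the remaining compact set $\Theta<0$, so $g^*\to-M_1$ uniformly there. By oddness, $g^*>g$ on $[-\pi+\eta,-\eta]$.

At any zero of $g^*-g$ in $[-\eta,\eta]$,

$$\dot g^*-\dot g\le-\Lambda cM_1(1-M_2^2/M_1^2)+\|\dot g\|_\infty,$$

which is negative for large $\Lambda$. So there is exactly one such zero. Thus $g^*-g$ has exactly two zeros on the circle, and they are antipodal and simple. Take $e$ orthogonal to them, with the appropriate sign. □

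**LEMMA A.4.** (a) *Let $\rho$ have order three, and let $g$ be odd and $C^1$ with $g\circ\rho'=g$. There is a continuous, odd, $\rho$-invariant function $\tau$ on $\Re^2$ with $\mathcal H_0\tau=g$ and $\|\tau\|_\infty\le C\|\dot g\|_\infty$. It is supported in a compact set $K_\rho$ which depends only on $\rho$ and excludes the origin.*

(b) *Let $v$ be even and $C^1$ on the circle, let $|e|=1$ and let $0<s\le\frac12$. There is a continuous function $E$, supported in $\{\frac12\le|x|\le3\}$, such that for $|u|=1$,*

$$\mathcal H_0E=0,\qquad\mathcal H_{se}E(u)=(u'e)v(u),\qquad s\|E\|_\infty\le C(\|v\|_\infty+s\|\dot v\|_\infty).$$

*In both parts $C$ is an absolute constant.*

**PROOF.** Fix a smooth function $\chi$ supported in $(1,2)$ with $\int\chi=\frac12$.

(a) Let $\tau_0(ru(\alpha))=\dot g(\alpha+\pi/2)\chi(r)/r$. This function is odd, and

$$\mathcal H_0\tau_0(\vartheta)=\frac12\int_{\vartheta+\pi/2}^{\vartheta+3\pi/2}\dot g(\alpha+\pi/2)\,d\alpha=g(\vartheta).$$

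A change of variables gives $\mathcal H_0(\tau_0\circ\rho^{-j})=g\circ(\rho')^j=g$. Let $\tau$ be the average of $\tau_0\circ\rho^{-j}$ over $j=0,1,2$.

(b) Let $\Psi(se+ru(\alpha))=v(\alpha+\pi/2)\chi(r)$, and put $E=s^{-1}\operatorname{div}\{x\Psi(x)\}$. By the divergence theorem, $\int E=0$, and $\mathcal H_\nu E(u)$ equals $s^{-1}u'\nu$ times the integral of $\Psi$ over the boundary line of $H(u,\nu)$. This is zero for $\nu=0$ and is $(u'e)v(u)$ for $\nu=se$. Finally,

$$sE=2\Psi+(x-se)'\nabla\Psi+s\,e'\nabla\Psi .$$

The middle term is a radial derivative about $se$ and does not involve $\dot v$. The bound follows. □

**PROOF OF THEOREM 4.1.** One direction is Proposition 2.1. For the other, suppose $T(P)\neq T_0(P)$ for some $P\in\mathcal P$ with density $f$. Translate so that $T(P)=0$, and put $\mu=T_0(P)$ and $g=\mathcal H_0f$. Every minimizer $u$ of $g$ satisfies

$$F_u(0)=\pi(0;P)<\pi(\mu;P)\le F_u(u'\mu),$$

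and so $u'\mu>0$. The maximizers of $g$ therefore lie in an open half circle. Take $\rho,g^*,e,w$ from Lemma A.3. We will add to $f$ a function that is halfspace symmetric about $0$ and yet moves $T$ to $se$, for some $s>0$.

Choose a smooth even function $\zeta$ on the circle such that, near the two points orthogonal to $e$, we have $\zeta=1$ and $\zeta\circ\rho'=\zeta\circ(\rho')^2=0$. This is possible because $\rho'$ has no real eigenvector. For odd $\psi$, define

$$\mathcal A\psi=\sum_{j=0}^2(\zeta\psi)\circ(\rho')^j,\qquad\mathcal B\psi=\frac{\psi-\mathcal A\psi}{u'e}.$$

The last numerator vanishes on a fixed neighborhood of the zeros of $u'e$, where we set $\mathcal B\psi=0$. Both operators are bounded in the supremum norm and in the $C^1$ norm. The function $\mathcal A\psi$ is odd and $\rho'$-invariant, and $\mathcal B\psi$ is even.

For $0<\delta\le\frac12\min w$, choose a smooth even $w_0$ with $\|w-w_0\|_\infty\le\delta$. Put

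$$S_0(ru(\alpha))=w_0(\alpha+\pi/2)\chi_0(r),$$

where $\chi_0(r)$ is proportional to $\exp(-r^2-r^{-2})$ and $\int_0^\infty\chi_0=\frac12$. Then $S_0$ is an even Schwartz function, positive away from the origin. On $\{\frac12\le|x|\le3\}$ it is at least some $c_0>0$ that does not depend on $\delta$.

The function $\mathcal H_\nu S_0(u)$ is smooth in $(u,\nu)$ and vanishes at $\nu=0$. Also, the integral of $S_0$ over the line $u'x=0$ is $w_0(u)$. Hence $s^{-1}\mathcal H_{se}S_0\to(u'e)w_0$ in $C^1$ as $s\downarrow0$. With $\phi(x)=\exp(-|x|^2)$, it follows that

$$\psi_s:=g^*-\mathcal H_{se}(f+\phi+s^{-1}S_0)\ \longrightarrow\ (u'e)(w-w_0)\qquad\text{in }C^1 .$$

Let $E_s$ be given by Lemma A.4(b) with $v=\mathcal B\psi_s$. Then $\limsup_{s\downarrow0}s\|E_s\|_\infty\le C_1\delta$, where $C_1$ does not depend on $\delta$. Fix $\delta$ with $C_1\delta<c_0/2$. For small $s$,

$$S_s:=\phi+s^{-1}S_0+E_s\ \ge\ \phi+\frac{S_0}{2s}\ >\ 0 .$$

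Since $S_s\in\mathcal V$ and $\mathcal H_0S_s=0$, halfspace neutrality gives

$$T(f+S_s)=0. \tag{12}$$

Now let $f_s(x)=(f+S_s)(x+se)$. Then

$$\mathcal H_0f_s=g^*-\psi_s+(u'e)\mathcal B\psi_s=g^*-\mathcal A\psi_s .$$

This function is $\rho'$-invariant and stays bounded in $C^1$ as $s\downarrow0$. Lemma A.4(a) gives uniformly bounded, odd, $\rho$-invariant functions $\tau_s$, supported in $K_\rho$, with $\mathcal H_0\tau_s=\mathcal H_0f_s$.

Put $f_{1,s}=\tau_s+|\tau_s|$, which is nonnegative and $\rho$-invariant. Since $|\tau_s|$ is even, $\mathcal H_0(f_s-f_{1,s})=0$. Moreover, $f_s(x)\ge S_0(x+se)/(2s)\to\infty$ uniformly on $K_\rho$, so $f_s-f_{1,s}$ is positive everywhere for small $s$. Lemma A.2, applied to the group generated by $\rho$, gives $T(f_s)=0$. That is, $T(f+S_s)=se$, which contradicts (12). □
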